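# Price Probabilities When One Trader Knows the Truth: a sharp $T^{1-2/I}$ bound on the loss to Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the probabilities implied by next-period equilibrium prices can fall behind Bayes' rule when one of $I$ traders has correct beliefs. Markets are complete, there is no aggregate risk, and traders are equally patient, with concave $C^1$ Inada utilities. Massari (2021) states that the log-likelihood loss is bounded in this setting. I prove that it is bounded if there are two traders, if beliefs are i.i.d., or if the informed trader's marginal utility is Lipschitz near the aggregate endowment. In general the statement is false. With $I\ge3$, the loss after $T$ periods is almost surely $o(T^{1-2/I})$, and no smaller rate holds in all economies. I also find the exact rate for Hölder marginal utility. At any given large horizon, an expected loss of order $T^{1-2/I}$ is attained with smooth utility and with state prices as close as desired to the Bayesian ones.

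**Keywords:** Market Selection, Non-Bayesian Learning, Merging, Martingale Inequalities.

**JEL Classification:** C53, D53, D83

## 1 Introduction

A market that contains a trader with correct beliefs is expected to end up predicting as well as he does. With complete markets, bounded endowments and equal patience, he drives out the traders whose beliefs are orthogonal to his (Sandroni, 2000; Blume and Easley, 2006). With log utility, prices are a Bayesian mixture of beliefs, so the cumulative cost of the transition is finite (Blume and Easley, 1993; Beygelzimer et al., 2012).

Massari (2021) studies other preferences. He normalizes next-period Arrow prices to obtain a prediction rule, $p^{SNNL}$, and shows that it can beat Bayesian Model Averaging (BMA) when every trader is wrong. His Theorem 1 also states that the rule is *$\mathcal P$-efficient* whatever the preferences: when one trader is right, its log-likelihood loss to BMA stays bounded.

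I determine how much of this guarantee survives. Let $I$ be the number of traders and $D_T$ the loss after $T$ periods.

- The loss is almost surely bounded in each of three cases: there are two traders, beliefs are i.i.d., or the informed trader's marginal utility is Lipschitz near the aggregate endowment.
- If $I\ge3$ and that marginal utility is $\alpha$-Hölder with $\alpha<1$, then almost surely
$$D_T=o(T^{1-2/r}),\qquad r=\min\{I,\,1+1/\alpha\}.$$
The case $\alpha=0$ imposes no restriction. No smaller rate is valid, even if the truth is a fair coin and all traders have the same utility. In particular, $\mathcal P$-efficiency can fail with three traders.
- Among economies with $I\ge3$ traders whose state prices are within a fixed factor of the Bayesian ones, the largest expected loss at horizon $T$ has order $T^{1-2/I}$. This holds however close the factor is to one, and it remains true for $C^\infty$ utilities.

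The number of traders enters Bayes' regret only through the constant $\ln I$. For the market it determines the exponent: $1/3$ with three traders, $1/2$ with four, and close to one with many.

The closest earlier work on prices separates survival from long-run influence. Kogan et al. (2017) give conditions under which a vanishing trader keeps an impact on prices, and Cvitanić and Malamud (2011) study price and portfolio impact under CRRA utility. The effect here is cumulative. In my examples the endowment is constant, the informed trader's consumption share tends to one, and next-period prices converge to the correct ones. Nevertheless, the risk-neutral measure is singular to the truth. This is the gap between weak and strong merging (Kalai and Lehrer, 1994). Massari (2017) shows that state prices stay within a constant factor of a Bayesian mixture. I use that result, and show that it does not carry over to sequentially normalized prices.

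The upper bounds rest on a martingale inequality (Proposition 1) that I have not found in the literature. In one dimension it reduces to Tanaka's formula and is close to the upcrossing inequality of Dubins (1962). The induction on dimension borrows the slicing idea from the usual proof of Dickson's (1913) lemma. The examples use bold play (Dubins and Savage, 1965).

Section 2 describes the economy, and Section 3 states and explains the results. All proofs are in the Appendix.

## 2 Environment

At each date $t\ge1$ one of finitely many states $\sigma_t$ occurs, and $\sigma^t$ denotes the history. There are $I=n+1\ge2$ traders, $i=0,\dots,n$. Trader $i$ has beliefs $p^i$ and maximizes $E_{p^i}\sum_t\beta^tu_i(c^i_t)$ in complete markets. The date-zero price of consumption at $\sigma^t$ is $q(\sigma^t)$.

### 2.1 Assumptions

The assumptions are those of Massari (2021).[^1]

- **A0:** $I$ is finite.
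- **A1:** Each $u_i$ is $C^1$, concave and strictly increasing on $(0,\infty)$, with $u_i'(0+)=\infty$.
- **A2:** All beliefs have the same null finite histories, which are deleted.
- **A3:** The aggregate endowment is always 1.
- **A4:** The discount factor $\beta\in(0,1)$ is common.
- **A5:** Beliefs are pairwise orthogonal (mutually singular).

Initial consumptions $c^i_0$ are positive. Throughout, the truth is $P=p^0$. Expectations and almost sure statements refer to $P$, and $E_t$ conditions on $\sigma^t$.

[^1]: I follow the version dated November 7, 2019. It refers to "A0–A5" but lists only A0–A4. I use the label A5 for its standing requirement that beliefs be orthogonal.

### 2.2 Price probabilities

The two rules to be compared are
$$p^{SNNL}(\sigma^T)=\prod_{t=1}^T\frac{q(\sigma^t)}{\sum_{s}q(\sigma^{t-1},s)},\qquad p^{BMA}(\sigma^T)=\frac1I\sum_{i=0}^np^i(\sigma^T).$$
Any other full-support prior changes $\ln p^{BMA}$ by a bounded amount. Write
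$$L^i_t=\frac{p^i(\sigma^t)}{P(\sigma^t)},\qquad B_t=\frac1I\sum_{i=0}^nL^i_t,\qquad Z_t=\frac{q(\sigma^t)}{\beta^tP(\sigma^t)},$$
and set $m_t=\ln Z_t$, $x^i_t=\ln L^i_t$ and $x_t=(x^1_t,\dots,x^n_t)$. The first-order conditions are
$$L^i_t\,u_i'(c^i_t)=Z_t\,u_i'(c^i_0).\tag{1}$$

## 3 Asymptotic performance of price probabilities

### 3.1 The criterion

**Definition 1.** The *loss* of an economy and its *distortion* are
$$D_T=\ln\frac{p^{BMA}(\sigma^T)}{p^{SNNL}(\sigma^T)},\qquad \kappa=\sup_{t,\sigma^t}\left|\ln\frac{q(\sigma^t)}{\beta^tp^{BMA}(\sigma^t)}\right|.$$

The distortion is always finite (Lemma 1). $\mathcal P$-efficiency requires $D_T$ to be almost surely bounded, whichever trader is right.

**Definition 2.** For $\alpha\in[0,1]$, an economy is *$\alpha$-regular* if $u_0'$ is $\alpha$-Hölder on some interval $[1-\delta,1]$ with $\delta>0$. Put $r=\min\{I,1+1/\alpha\}$, where $1/0=\infty$.

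Every economy is 0-regular. The examples will belong to the following narrow class.

**Definition 3.** For $0<\zeta<1/(2I)$, an economy satisfying **A0–A5** is *$\zeta$-logarithmic* if:

- there are two states, $P$ is a fair coin, and all next-period beliefs lie in $[1/4,3/4]$;
- initial consumptions are equal;
- all traders have the same strictly concave utility $u$, and $u'(c)=1/c$ on $[\zeta,1-\zeta]\cup[1,\infty)$.

### 3.2 Upper bounds

**Theorem 1.** *In an $\alpha$-regular economy that satisfies **A0–A5**, almost surely:*

*i) $D_T$ is bounded if $I=2$, if $\alpha=1$, or if all beliefs are i.i.d.;*

*ii) $D_T$ is bounded below and $D_T=o(T^{1-2/r})$ if $r>2$.*

**Intuition:** Sequential normalization costs about half the conditional variance of $m_t$ in each period. Two separate constraints limit the increments $\Delta m_t=m_t-m_{t-1}$. First, every change in the informed trader's consumption uses up some of the finite gains from trade. This gives $\sum|\Delta m_t|^{1+1/\alpha}<\infty$. Second, $m_t$ is a monotone Lipschitz function of $x_t$. This gives $\sum|\Delta m_t|^I<\infty$, by the following inequality.

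Call $f:\mathbb R^n\to\mathbb R$ *admissible* if $f(z)-f(y)\le\max_i(z_i-y_i)^+$ for all $y,z$. Equivalently, $f$ is nondecreasing and 1-Lipschitz in the sup norm.

**Proposition 1.** *Let $e^{x^1_t},\dots,e^{x^n_t}$ be any positive martingales on the event tree, and let $f:\mathbb R^n\to[0,1]$ be admissible. Then*
$$E\sum_{t\ge1}|f(x_t)-f(x_{t-1})|^{n+1}\le C_n,$$
*where $C_n$ depends only on $n$.*

### 3.3 Lower bounds

**Theorem 2.** *Let $I\ge3$, $\alpha\in[0,1)$ and $0<\zeta<1/(2I)$.*

*i) There is an $\alpha$-regular $\zeta$-logarithmic economy in which, almost surely,*
$$\liminf_{T\to\infty}\frac{(\ln T)^2\,D_T}{T^{1-2/r}}>0.$$

*ii) For every positive sequence $a_T=o(T^{1-2/r})$, there is an $\alpha$-regular $\zeta$-logarithmic economy in which $\limsup_T D_T/a_T=\infty$ almost surely.*

Part ii) shows that the rate in Theorem 1 cannot be lowered at all.

**Intuition** (for $\alpha=0$)**:** Let log marginal utility change by about $\varepsilon$ over a tiny interval of the informed trader's consumption. Call this interval a band. Each move across it costs the market about $\varepsilon^2$.

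- Trader 1 can produce about $1/\varepsilon$ crossings by making small bets, before his luck runs out.
- Trader 2 then wins a small bet and absorbs exactly the consumption that trader 1 has lost. The informed trader is back in the band, and trader 1 starts again from a lower level. Trader 2 can do this about $1/\varepsilon$ times.
- Trader 3 restarts trader 2 in the same way, and so on.

One band therefore supports about $\varepsilon^{-n}$ crossings, and there is room for about $1/\varepsilon$ bands. In $T\approx\varepsilon^{-I}$ periods the market loses about $T\varepsilon^2=T^{1-2/I}$.

### 3.4 Discussion

*Does the failure depend on a singular utility function?* In a fixed economy, an unbounded loss requires $u_0'$ not to be Lipschitz near 1, by Theorem 1. Smoothness does not improve the worst case at a given horizon, however.

**Theorem 3.** *Fix $I\ge2$ and $\bar\kappa>0$. Let $\mathcal D_T$ be the supremum of $E\,D_T$ over economies with $I$ traders that satisfy **A0–A5** and have $\kappa\le\bar\kappa$. There is a constant $C=C(I,\bar\kappa)$ such that:*

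*i) $\mathcal D_T\le C\,T^{1-2/I}$ for all $T\ge1$;*

*ii) if $I\ge3$, then $\mathcal D_T\ge T^{1-2/I}/C$ for all large $T$. This bound is attained by $\zeta$-logarithmic economies, depending on $T$, in which $u$ is $C^\infty$ and $u''<0$.*

*Where does the earlier argument fail?* It asserts that the informed trader's marginal utility converges exponentially fast. Orthogonality gives no rate for the likelihood ratios, and **A1** gives no quantitative modulus of continuity for $u'$.

*Are CRRA economies affected?* No. They are 1-regular, so Theorem 1 confirms their $\mathcal P$-efficiency for all beliefs satisfying **A2** and **A5**, with no assumption on the speed of selection.

## 4 Conclusion

Selecting the right trader does not by itself make a market as accurate as Bayes' rule. Two traders, i.i.d. beliefs, or Lipschitz marginal utility are each enough. Without these conditions, the worst-case loss grows polynomially, with an exponent set by the number of traders and the regularity of the informed trader's utility. The examples use history-dependent beliefs. I have not determined the worst case for beliefs that are independent over time but not identically distributed.

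## A Appendix

I use Ville's inequality repeatedly: a positive martingale started at 1 ever reaches $\lambda$ with probability at most $1/\lambda$. The letter $C$ denotes constants that may change from line to line.

With $\rho_t=Z_t/E_{t-1}Z_t$, the definitions give
$$D_T=\Lambda_T+\ln B_T,\qquad \Lambda_T=-\sum_{t\le T}\ln\rho_t.\tag{2}$$
The process $B_t$ is a martingale with $B_0=1$ and $B_t\ge1/I$. Hence $\ln B_T$ is almost surely bounded, and $-\ln I\le E\ln B_T\le0$.

### A.1 Upper bounds

**Lemma 1.** *Under **A0–A5**: (a) $\kappa<\infty$; (b) $c^0_t\to1$ almost surely; (c) there is an admissible $f$ such that $m_t=f(x_t)$ at every history.*

Parts (a) and (b) are known (Massari, 2017; Sandroni, 2000).

*Proof.* (a) Every trader consumes at most 1, and some trader consumes at least $1/I$. By (1), $Z_t$ lies between two positive multiples of $\max_iL^i_t$, and hence of $B_t$.

(b) For $i\ge1$, **A5** gives $L^i_t\to0$. Since $Z_t\ge e^{-\kappa}/I$, (1) forces $u_i'(c^i_t)\to\infty$, so $c^i_t\to0$.

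(c) Take two histories, of any lengths, with values $(x,m,c)$ and $(\hat x,\hat m,\hat c)$. By **A3**, some trader has $\hat c^i\ge c^i$. For that trader, (1) gives $\hat m-m\le\hat x^i-x^i$. Since $x^0=\hat x^0=0$,
$$\hat m-m\le\max_{i\ge1}(\hat x^i-x^i)^+.$$
Define $f(z)=\inf\{m+\max_i(z_i-x^i)^+\}$, where the infimum is over all histories. It is finite because $m$ is bounded below. It is admissible because $v\mapsto\max_iv_i^+$ is subadditive. The last display shows that $f(\hat x)=\hat m$. □

**Proof of Proposition 1**

*Step 1: one coordinate.* For $s\in\mathbb R$, let $\ell^i_t(s)=\min\{1,|x^i_t-s|\}$ if $s$ lies strictly between $x^i_{t-1}$ and $x^i_t$, and let $\ell^i_t(s)=0$ otherwise. Write $L_t=e^{x^i_t}$. The quantity
$$1\{L_{t-1}<e^s\}(L_t-L_{t-1})-\min\{L_t,e^s\}+\min\{L_{t-1},e^s\}$$
is nonnegative, and it equals $|L_t-e^s|$ when $s$ lies strictly between $x^i_{t-1}$ and $x^i_t$. Its sum over $t$ has expectation at most $\min\{L_0,e^s\}$. Because $|e^v-1|\ge\frac12\min\{1,|v|\}$,
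$$E\sum_t\ell^i_t(s)\le2\min\{1,e^{x^i_0-s}\}.\tag{3}$$

*Step 2: reduction to one level.* Fix $a\in(0,1)$. If $a$ lies strictly between $f(x_{t-1})$ and $f(x_t)$, define the *margin*
$$\delta_t(f)=\min\{|f(x_{t-1})-a|,\ |f(x_t)-a|\}.$$
Otherwise put $\delta_t(f)=0$. Then
$$\int_0^1\delta_t(f)^n\,da=\frac{|f(x_t)-f(x_{t-1})|^{n+1}}{2^n(n+1)}.$$
It therefore suffices to prove that
$$E\sum_t\delta_t(f)^n\le A_n\tag{4}$$
for a constant $A_n$ that depends only on $n$.

Let $n=1$. If some margin is positive, continuity gives a point $s$ with $f(s)=a$. Admissibility implies $\delta_t(f)\le\ell^1_t(s)$ for all $t$. By (3), we may take $A_1=2$.

*Step 3: induction.* Let $n\ge2$, and let $\tau$ be the first date with $f(x_\tau)<a$. Dates $t\le\tau$ contribute at most 1 to (4). After conditioning at $\tau$ and translating coordinates, we may assume that $x_0=0$ and $f(0)<a$.

Let $f_{i,s}$ be $f$ with coordinate $i$ frozen at $s$. It is an admissible function of the other $n-1$ coordinates. I claim that
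$$\delta_t(f)^n\le\sum_{i=1}^n\int_0^\infty\Big[2^{n+1}\,1\{x^i_{t-1}\ge s\}\,\delta_t(f_{i,s})^{n-1}+32\,\ell^i_t(s)\Big]ds.\tag{5}$$

Suppose that $\delta=\delta_t(f)>0$. Label the two points $x_{t-1},x_t$ as $y,z$, in the order that gives $f(y)\le a-\delta$ and $f(z)\ge a+\delta$. Since $f(z)-f(0)>\delta$, some coordinate has $z_i>\delta$. There are two cases.

- Suppose $y_i\ge z_i-\delta/4$. Each $s\in[z_i-\delta/2,z_i-\delta/4]$ is positive and at most $\min\{y_i,z_i\}$. Replacing coordinate $i$ by $s$ cannot raise $f(y)$, and it lowers $f(z)$ by at most $\delta/2$. Thus $\delta_t(f_{i,s})\ge\delta/2$. The first term in (5) contributes at least $2^{n+1}(\delta/4)(\delta/2)^{n-1}=\delta^n$.
- Suppose $y_i<z_i-\delta/4$. The interval $(z_i-\delta/4,z_i)\subset(0,\infty)$ then lies between $x^i_{t-1}$ and $x^i_t$. The second term contributes at least $32\int_0^{\delta/4}v\,dv=\delta^2\ge\delta^n$.

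This proves (5). The coordinate $x^i$ ever reaches $[s,\infty)$ with probability at most $e^{-s}$. Applying the induction hypothesis from the first date at which it does gives
$$E\sum_t1\{x^i_{t-1}\ge s\}\,\delta_t(f_{i,s})^{n-1}\le e^{-s}A_{n-1}.$$
Together with (3), this yields (4) with $A_n=1+n(2^{n+1}A_{n-1}+64)$. □

The next lemma converts price movements into loss. It uses conditional Hellinger distances, as in Kabanov et al. (1977).

**Lemma 2.** *Let $v_t=E_{t-1}\min\{1,(\Delta m_t)^2\}$. There is a constant $C$, depending only on $I$ and an upper bound for $\kappa$, such that*
$$E\,D_T\le C+C\sum_{t\le T}E\,v_t,$$
*and almost surely*
$$-O(1)\le D_T\le O(1)+C\sum_{t\le T}v_t.$$

*Proof.* Let $\psi(y)=e^y-1-y$ and $\Psi_t=E_{t-1}\psi(\Delta m_t)$. If $|y-y'|\le2\kappa$, then
$$\psi(y)\le C\big(\min\{1,y^2\}+\psi(y')\big).$$
For $|y|\le2\kappa+1$ this follows from Taylor's theorem. Otherwise $y'$ has the sign of $y$ and $|y'|\ge1$. The bound then holds because $\psi(y)$ is comparable to $e^y$ on $[1,\infty)$ and to $|y|$ on $(-\infty,-1]$.

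Taking $y=\Delta m_t$ and $y'=\Delta\ln B_t$ gives
$$\Psi_t\le C(v_t+s_t),\qquad s_t=E_{t-1}\psi(\Delta\ln B_t).\tag{6}$$
Since $B$ is a martingale, $s_t=-E_{t-1}\Delta\ln B_t$, and so $E\sum_ts_t\le\ln I$.

Next, $E_{t-1}\rho_t=1$ and $\ln y\le y-1$ give
$$E_{t-1}(1-\sqrt{\rho_t})^2=2E_{t-1}(1-\sqrt{\rho_t})\le-E_{t-1}\ln\rho_t\le\Psi_t.\tag{7}$$
The bound in expectation follows from (2), (6) and (7). The almost sure lower bound holds because $e^{-\Lambda_T}$ is a positive martingale.

For the almost sure upper bound, put $\chi_t=1/\max\{\rho_t,1/(2I)\}$. Then
$$\chi_t\le1+2(1-\sqrt{\rho_t})+6I(1-\sqrt{\rho_t})^2.$$
For $\rho_t\ge1/(2I)$, this follows from the identity $y^{-2}=1+2(1-y)+(1-y)^2(1+2y)/y^2$. For smaller $\rho_t$, it follows because the right side is decreasing on $[0,1]$.

By (7), $E_{t-1}\chi_t\le e^{7I\Psi_t}$. Thus $\prod_{t\le T}\chi_te^{-7I\Psi_t}$ is a positive supermartingale, and it is almost surely bounded.

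By Lemma 1(c), $Z_t/Z_{t-1}\le\sum_{i=0}^nL^i_t/L^i_{t-1}$. Hence $E_{t-1}Z_t\le IZ_{t-1}$ and $\rho_t\ge Z_t/(IZ_{t-1})$. By Lemma 1(b) and (1), $Z_t$ has a positive finite limit, so $\chi_t=1/\rho_t$ eventually. Therefore $\Lambda_T\le O(1)+7I\sum_{t\le T}\Psi_t$, and (6) completes the proof. □

**Lemma 3.** *Under **A0–A5**:*

*(a) $E\sum_t\min\{1,|\Delta m_t|\}^I\le C$, where $C$ depends only on $I$ and an upper bound for $\kappa$;*

*(b) if the economy is $\alpha$-regular with $\alpha>0$, then $\sum_t|\Delta m_t|^{1+1/\alpha}<\infty$ almost surely;*

*(c) if beliefs are i.i.d., then $\sum_t|\Delta m_t|<\infty$ almost surely.*

*Proof.* (a) Take $f$ from Lemma 1. For each integer $j$, the function $f_j=\min\{1,(f-j)^+\}$ is admissible, and
$$\min\{1,|\Delta m_t|\}\le2\max_j|f_j(x_t)-f_j(x_{t-1})|.$$
Only the indices $j\ge-\kappa-\ln I-1$ matter, because $m_t\ge-\kappa-\ln I$. The process $f_j(x_t)$ is zero until $m_t>j$. By Ville's inequality for $B$, this ever occurs with probability at most $e^{\kappa-j}$. Applying Proposition 1 from that date,
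$$E\sum_t|f_j(x_t)-f_j(x_{t-1})|^I\le(1+C_n)\min\{1,e^{\kappa-j}\}.$$
Now sum over $j$.

(b) Put $\tilde u_i=(u_i-u_i(1))/u_i'(c^i_0)$, and consider the planner's objective
$$W_t=\sum_iL^i_t\,\tilde u_i(c^i_t)\le0.$$
By concavity,
$$Q^i_t=\tilde u_i(c^i_t)-\tilde u_i(c^i_{t-1})-\tilde u_i'(c^i_t)(c^i_t-c^i_{t-1})\ge0.$$
By (1), $L^i_t\tilde u_i'(c^i_t)=Z_t$ for every $i$. Consumption changes sum to zero and each $L^i$ is a martingale, so
$$E_{t-1}W_t-W_{t-1}=E_{t-1}\sum_iL^i_tQ^i_t\ge E_{t-1}Q^0_t.$$
Thus $E\sum_tQ^0_t\le-W_0<\infty$.

Eventually $c^0_{t-1}$ and $c^0_t$ lie in an interval on which $\tilde u_0'$ is $\alpha$-Hölder, with constant $H$, say. The quantity $Q^0_t$ is the integral of $|\tilde u_0'(c)-Z_t|$ over the segment joining them. This segment has length at least $(|\Delta Z_t|/H)^{1/\alpha}$. Within distance $(|\Delta Z_t|/2H)^{1/\alpha}$ of $c^0_{t-1}$, the integrand is at least $|\Delta Z_t|/2$. Hence $|\Delta Z_t|^{1+1/\alpha}\le CQ^0_t$ eventually. Finally, $|\Delta m_t|\le Ie^\kappa|\Delta Z_t|$.

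(c) Each $x^i$, $i\ge1$, is now a random walk with bounded steps and negative drift. By Hoeffding's inequality, the number of dates at which some coordinate exceeds its initial value has a finite mean $A$.

Fix $j$ and $a\in(0,1)$, and let $\tau$ be the first date with $f_j(x_\tau)<a$. At later dates, $f_j(x_t)>a$ requires $x^i_t>x^i_\tau$ for some $i$. The expected number of steps that cross $a$ strictly is therefore at most $1+2A$. Integrating over $a$ gives $E\sum_t|f_j(x_t)-f_j(x_{t-1})|\le1+2A$. Since $m_t$ is almost surely bounded, only finitely many $j$ matter on almost every path. □

**Proof of Theorem 1**

By Lemma 3, $\sum_t\min\{1,|\Delta m_t|\}^r<\infty$ almost surely. In the i.i.d. case this holds with $r$ replaced by 2. Lévy's conditional Borel–Cantelli lemma and Jensen's inequality give $\sum_tv_t^{r/2}<\infty$ almost surely.

When the exponent is 2, Lemma 2 gives i). When $r>2$, Hölder's inequality gives, for every $t_0$,
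$$\sum_{t\le T}v_t\le t_0+T^{1-2/r}\Big(\sum_{t>t_0}v_t^{r/2}\Big)^{2/r}.$$
So $\sum_{t\le T}v_t=o(T^{1-2/r})$, and Lemma 2 gives ii). □

### A.2 The construction

Fix $n\ge2$, $r\in(2,I]$ and $0<\zeta<1/(2I)$. From now on, constants depend only on these parameters. Let $(K_k)$ be a finite or infinite nondecreasing sequence of positive integers with
$$\sum_k1/K_k\le\zeta/2.$$
In particular, $K_k>12$. Put $\varepsilon_k=1/K_k$ and $N_k=\lfloor K_k^{r-2}\rfloor\le K_k^{n-1}$. The economy runs through *stages* indexed by $k$. I omit $k$ within a stage.

The states are $\sigma_t=\pm1$, and $P$ is a fair coin. Let
$$\nu_t=\tfrac12\big[m_t(\sigma^{t-1},+1)-m_t(\sigma^{t-1},-1)\big].$$

**Lemma 4.** *There is a $\zeta$-logarithmic economy with $|\nu_t|\le1/2$ and $|B_t/Z_t-1|\le I\zeta$ at all histories. Conditionally on the history at the start of stage $k$:*

*(a) the stage has expected duration at most $CK_k^{r-1}$;*

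*(b) it contains at most $N_kK_k$ designated periods, called tests, and their expected number is at least $e^{-4n}N_kK_k$;*

*(c) $\nu_t=\varepsilon_k/4$ in every test.*

*The economy is $1/(r-1)$-regular. If there are finitely many stages, $u$ can be taken $C^\infty$ with $u''<0$.*

*Proof.* I construct $\varphi=-\ln u'$ first and the beliefs afterwards.

*Step 1: a counter.* Order the pairs $(k,i)$, $1\le i\le n$, lexicographically. Assign two intervals to each pair.

- Its *consumption slot* has length $\varepsilon_k/n^2$ and midpoint $G_{k,i}$. These slots tile $(0,\sum_k\varepsilon_k/n]$ from the top down.
- Its *value slot* is $[Y_{k,i}-3N_k,\,Y_{k,i}+2]$. These slots are adjacent and run downward from $\ln\zeta$.

Let $w=\varepsilon/(n^32^{n+1}N)$. For integers $0\le j<N$ and $i\ge2$, put $j_i=\lfloor j/K^{i-2}\rfloor$ and $d_i=j_i-Kj_{i+1}$. Thus $d_2,\dots,d_n$ are the digits of $j$ in base $K$, and $j_{n+1}=0$. Define
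$$y_1(j)=Y_1-3j,\qquad g_1(j)=G_1-3nwj,$$
and, for $2\le i\le n$,
$$y_i(j)=Y_i-3j_{i+1}+\varepsilon d_i,\qquad g_i(j)=G_i+3nw(2K)^{i-2}(d_i-Kj_{i+1}).$$

Since $d_i-Kj_{i+1}=j_i-2Kj_{i+1}$, the sum $\sum_{i=2}^n(2K)^{i-2}(d_i-Kj_{i+1})$ telescopes to $j$. Hence
$$\sum_{i=1}^ng_i(j)=\sum_{i=1}^nG_i=:h\qquad\text{for every }j.\tag{8}$$

For each $i$, both $y_i$ and $g_i$ are strictly increasing functions of the same integer, namely $-j$ if $i=1$ and $d_i-Kj_{i+1}$ otherwise. Distinct values of $y_i$ differ by at least $\varepsilon$, and distinct values of $g_i$ by at least $3nw$. Moreover,
$$|g_i(j)-G_i|+nw\le3n2^{n-2}Nw<\varepsilon/(2n^2).$$
So the points $g_i(j)\pm nw$ and $y_i(j)\pm\varepsilon/4$ lie inside their slots.

*Step 2: the utility.* Let $\mu_k=\sum_{l\ge k}\varepsilon_l$. Set $\varphi(c)=\ln c$ on $[\zeta,1-\zeta]\cup[1,\infty)$. In every stage, for every $j$ and for $s=\pm1$, prescribe
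$$\begin{aligned}\varphi(g_1(j)+snw)&=y_1(j)+s\varepsilon/4,\\ \varphi(g_i(j)+sw)&=y_i(j)+s\varepsilon/4\qquad(2\le i\le n),\\ \varphi(1-h+sw)&=-\mu+s\varepsilon/4.\end{aligned}\tag{9}$$

By Step 1, these data are strictly increasing on $(0,\zeta]$. For the data near 1, note that $h_k-h_{k+1}\ge\varepsilon_k/(2n)$ and $w_k\le\varepsilon_k/(32n)$. Therefore
$$(h_k-w_k)-(h_{k+1}+w_{k+1})\ge\varepsilon_k/(4n).\tag{10}$$
We also have $\mu_k-\mu_{k+1}=\varepsilon_k$, $0<h_k\pm w_k<\zeta$, and $0<\mu_k\pm\varepsilon_k/4<\zeta<-\ln(1-\zeta)$. So the data are strictly increasing on $[1-\zeta,1]$ as well.

With infinitely many stages, interpolate linearly. The resulting $\varphi$ is continuous and strictly increasing, with $\varphi(0+)=-\infty$. With finitely many stages, (9) involves finitely many points. In that case choose a $C^\infty$ interpolant with $\varphi'>0$ and $\varphi(0+)=-\infty$. In both cases, $u(c)=\int_1^ce^{-\varphi}$ is strictly concave and satisfies **A1**.

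Regularity needs checking only in the infinite case. Near 1, the graph of $\varphi$ alternates between steep pieces and gaps. Steep piece $k$ rises by $\varepsilon_k/2$ over a length $2w_k\ge\varepsilon_k^{r-1}/C$. So $\varphi$ is $1/(r-1)$-Hölder on each steep piece, with a common constant. By (10), the combined rise of a steep piece and the following gap is at most $C$ times the length of that gap.

Now take a compact interval $J\subset[1-h_1,1)$. Each steep piece that meets $J$, except possibly the last, is followed by a gap contained in $J$. The rise of $\varphi$ over $J$ is thus at most $C|J|+C|J|^{1/(r-1)}$. By continuity, $\varphi$ and $u'$ are $1/(r-1)$-Hölder on $[1-h_1,1]$.

*Step 3: equilibrium.* For any positive beliefs, solve at each history
$$\varphi(c^i)-\varphi(c^0)=x^i\quad(1\le i\le n),\qquad\sum_{i=0}^nc^i=1.\tag{11}$$
The solution exists and is unique, because $c^0+\sum_{i\ge1}\varphi^{-1}(x^i+\varphi(c^0))$ increases continuously from 0 to $\infty$. At date zero it is $c^i=1/I$.

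Set $Z=u'(c^0)/I$ and $q=\beta^tPZ$, and let endowments equal these consumptions. Then (1) holds, and summing it over traders gives $B/Z=\sum_i1/u'(c^i)$. Monotonicity of $u'$ implies $|1/u'(c)-c|\le\zeta$ on $(0,1]$. Hence $|B/Z-1|\le I\zeta$, and prices are summable.

Lifetime utilities are finite, because $-u'(c)\le u(c)\le0$ on $(0,1]$ and $\beta^tp^iu'(c^i)=Iq$. By concavity, each plan is optimal in its budget set. So this is a competitive equilibrium.

Put $X_i(j)=\mu+y_i(j)$. Suppose that $x^i=X_i(j)$ for all $i\ge2$, and that $x^1=X_1(j)+s\varepsilon/2$ with $s=\pm1$. By (8) and (9), the solution of (11) is
$$c^0=1-h-sw,\qquad c^1=g_1(j)+snw,\qquad c^i=g_i(j)-sw\quad(i\ge2).$$
Consequently,
$$m=\mu+s\varepsilon/4-\ln I.\tag{12}$$

*Step 4: elementary moves.* Trader $i$ assigns conditional probability $(1+b^i_t\sigma_t)/2$ to $\sigma_t$, where $b^i_t$ depends on $\sigma^{t-1}$. Thus $L^i_t=L^i_{t-1}(1+b^i_t\sigma_t)$. Only one $b^i_t$ will be nonzero in each period, so only one coordinate of $x$ moves.

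*Bold play* on an interval $[a,a']$ of length at most 1 repeats the stake
$$b^i_tL^i_{t-1}=\min\{L^i_{t-1}-e^a,\ e^{a'}-L^i_{t-1}\}$$
until $x^i$ reaches an endpoint. It has $b^i_t\le\tanh(1/2)<1/2$. In each period it ends with probability at least $1/2$. Started at $x$, it ends at $a$ with probability $(e^{a'}-e^x)/(e^{a'}-e^a)$.

The beliefs are built from three moves.

- A *climb* by $\delta\le\varepsilon$ from $x$ is bold play on $[x-\frac12,x+\delta]$. It *fails* if it ends at the lower endpoint. This has probability at most $(e^\delta-1)/(1-e^{-1/2})\le3\varepsilon$.
- A *descent* to $a$ repeats bold play on $[\max\{a,x-\frac12\},x+\frac12]$, where $x\ge a$ is the current position, until $x=a$. Each round lowers $\lceil2(x-a)\rceil$ by one with probability at least $1/(1+e^{-1/2})>3/5$, and otherwise raises it by one. So a descent over a distance $d$ has expected duration at most $20d+10$.
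- A *test* at $j$ starts from the *rest position* $x^1=X_1(j)+\ln\cosh(\varepsilon/2)$, with $x^i=X_i(j)$ for $i\ge2$. It lasts one period and has $b^1_t=\tanh(\varepsilon/2)$.

A test leads to $x^1=X_1(j)+\sigma_t\varepsilon/2$, so (12) proves (c). In every move, the two possible values of $x_t$ differ by at most 1. Lemma 1(c), whose proof uses only (1) and market clearing, then gives $|\nu_t|\le1/2$.

*Step 5: the stages.* For $j<N$ divisible by $K^{i-1}$, define a procedure Visit$(i,j)$ recursively.

- In Visit$(1,j)$, trader 1 descends to the rest position for $j$ and performs up to $K$ tests. Between tests he returns to rest, by a descent from above or a climb from below. The climb has size $\varepsilon/2+\ln\cosh(\varepsilon/2)\le\varepsilon$. If it fails, the visit ends.
- In Visit$(i,j)$ with $i\ge2$, trader $i$ descends to $X_i(j)$, and Visit$(i-1,j)$ is run. Then, for $d=1,\dots,K-1$ and as long as $j+dK^{i-2}<N$, he climbs by $\varepsilon$ to $X_i(j+dK^{i-2})$, and Visit$(i-1,j+dK^{i-2})$ is run. If one of his own climbs fails, the visit ends.

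A stage consists of Visit$(n,0)$. If there is a last stage, traders $1,\dots,n$ afterwards take turns descending by 1 forever.

Since $X_i(j)$ depends only on $j_i$, all traders are correctly placed at each test. The descents that open the visits also go downward, as they must. Indeed, a visit leaves its trader within 1 of its opening target, and his successive opening targets in a stage fall by at least 3. His first target in the next stage is at least 2 lower still, by the ordering of the value slots. His very first target is negative.

*Step 6: counting.* A stage has at most $nN$ visits. It has at most $CNK$ tests, climbs and returns to rest, each of bounded expected duration. The distances of a trader's opening descents telescope, up to an error of 1 per visit. Their sum is at most $CN_k$, because the value slots of stages $k-1$ and $k$ have total length at most $CN_k$. In stage 1 there is an additional distance $|\ln\zeta|$. Since $NK\le K^{r-1}$, this proves (a).

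There are $NK$ potential tests. A given test at $j$ takes place if two things happen. Each trader $i\ge2$ must succeed in his first $d_i$ climbs of the enclosing visit, and trader 1 must return to rest after each earlier test at $j$. These are at most $nK$ successive requirements, and each has conditional probability at least $1-3/K$. Since $(1-3/K)^{nK}\ge e^{-4n}$ for $K\ge12$, this proves (b).

*Step 7: orthogonality.* For $i\ge1$, the martingale $L^i$ converges and almost surely reaches arbitrarily low targets. So $L^i_t\to0$ and $p^i\perp P$. It follows that $L^i_t\to\infty$ under $p^i$.

For another trader $i'\ge1$, $L^{i'}$ is a positive martingale under $p^i$, because $b^i_tb^{i'}_t=0$. Hence $L^{i'}_t/L^i_t\to0$ under $p^i$, and $p^{i'}\perp p^i$. This verifies **A5**. □

### A.3 Lower bounds

In the economies of Lemma 4, $\rho_t=e^{\nu_t\sigma_t}/\cosh\nu_t$. Put $V_T=\sum_{t\le T}\nu_t^2$. Since $\ln\cosh\nu\ge\nu^2/3$ for $|\nu|\le1/2$, (2) gives
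$$D_T\ge\tfrac13V_T-\sum_{t\le T}\nu_t\sigma_t-\ln I.\tag{13}$$
The sum is a martingale with predictable quadratic variation $V_T$. By the martingale strong law, $D_T\ge V_T/4$ eventually, almost surely on the event $\{V_T\to\infty\}$.

**Proof of Theorem 2**

Take $r=\min\{I,1+1/\alpha\}$. Then $1/(r-1)\ge\alpha$, so the economy of Lemma 4 is $\alpha$-regular.

Choose integers with $\bar K_0=\lceil8/\zeta\rceil$ and $\bar K_l\ge2\bar K_{l-1}$. Group the stages into blocks $l=1,2,\dots$. Block $l$ consists of
$$M_l=\lfloor\zeta\bar K_l/(4l^2)\rfloor\ge1$$
stages with $K=\bar K_l$. Then $\sum_k1/K_k\le\sum_l\zeta/(4l^2)<\zeta/2$, as required. Let $T_l=\lceil\bar K_l^r\rceil$.

By Lemma 4(a), the expected time needed to complete the first $l$ blocks is at most
$$C\sum_{l'\le l}\bar K_{l'}^r/l'^2\le C\bar K_l^r/l^2.$$
So they are unfinished at date $T_l$ with probability at most $C/l^2$.

Now apply Chebyshev's inequality to the conditionally centered test counts of the stages in block $l$. By Lemma 4(b), the block contains fewer than $\frac12e^{-4n}M_lNK$ tests with probability at most $4e^{8n}/M_l$.

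Both bounds are summable in $l$, and each test adds $1/(16K^2)$ to $V$. By Borel–Cantelli, almost surely and for all large $l$,
$$V_{T_l}\ge\frac{\bar K_l^{r-2}}{Cl^2}\ge\frac{T_l^{1-2/r}}{Cl^2}.$$
In particular $V_T\to\infty$, so $D_T\ge V_T/4$ eventually.

For i), take $\bar K_l=2^l\bar K_0$. Then $T_{l+1}/T_l$ is bounded and $l\le C\ln T_l$. The claim follows because $V_T$ is nondecreasing.

For ii), choose each $\bar K_l$ so large that $a_{T_l}\le T_l^{1-2/r}/l^3$. Then $D_{T_l}/a_{T_l}\ge l/C$ eventually. □

**Proof of Theorem 3**

i) Lemma 2, Hölder's inequality and Lemma 3(a) give
$$E\,D_T\le C+C\,T^{1-2/I}\Big(E\sum_t\min\{1,|\Delta m_t|\}^I\Big)^{2/I}\le C\,T^{1-2/I}.$$

ii) Choose $\zeta<1/(2I)$ with $-\ln(1-I\zeta)\le\bar\kappa$. Apply the smooth case of Lemma 4 with $r=I$ and $M=\lfloor\zeta K/2\rfloor$ stages, all with the same large $K$. The distortion is at most $\bar\kappa$.

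The expected duration of all $M$ stages is at most $C_0K^I$, for a constant $C_0$. Take
$$K=\big\lfloor(e^{-4n}T/(2C_0))^{1/I}\big\rfloor.$$
Then the stages are unfinished at date $T$ with probability at most $e^{-4n}/2$.

The total number of tests is at most $MK^n$, and its mean is at least $e^{-4n}MK^n$. So the expected number of tests by date $T$ is at least $e^{-4n}MK^n/2$. By (13), for all large $T$,
$$E\,D_T\ge\frac{e^{-4n}}{96}MK^{n-2}-\ln I\ge\frac{K^{I-2}}{C}\ge\frac{T^{1-2/I}}{C}.\qquad\square$$
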